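\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathcal{P}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Optimal Change of Measure via Mixed Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Esposito, Gastpar and Issa bounded the probability of an event under a joint distribution by a product of two mixed norms. One norm measures the fibers of the event. The other, of orders $(\alpha,\beta)$, measures the dependence. This work determines the best possible bound in terms of the same two norms, for all finite orders $\alpha>1$ and $\beta\geq1$ and all values of the norms. It is strictly smaller than the product whenever the product lies in $(0,1)$. The optimum was previously available in the cases of R\'enyi's divergence ($\beta=\alpha$) and Sibson's mutual information ($\beta=1$). It is the inverse of a binary R\'enyi divergence throughout the range $\beta\leq\alpha$. For $\beta>\alpha$ that formula is false, and the optimum is a maximum over one scalar. In this second range we also obtain a bound linear in the dependence, with the best constant. We apply the results to the generalization error, and give an example in which they gain a polynomial factor over every choice of orders in the product bound and over every $f$-divergence bound relative to the product of the marginals.
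\end{abstract}

\section{Introduction}
Let $X$ and $Y$ have a joint distribution $\Pm_{XY}$ with density $\Lambda$ with respect to $\Pm_X\Pm_Y$, and let $E$ be an event with fibers $E_y=\{x:(x,y)\in E\}$. Write $s^*=s/(s-1)$ for the H\"older conjugate of $s$. Given two orders $\alpha,\beta\geq1$, set
\begin{equation}\label{NM}
N=\big\|\Pm_X(E_Y)^{1/\alpha^*}\big\|_{\beta^*},\qquad
M=\big\|\,\|\Lambda(\cdot,Y)\|_{L^\alpha(\Pm_X)}\big\|_{\beta},
\end{equation}
where the outer norms are taken under $\Pm_Y$. We look for the smallest function $\Gamma$ for which
\begin{equation}\label{shape}
\Pm_{XY}(E)\leq\Gamma(N,M)
\end{equation}
always holds. The number $N\in[0,1]$ is computed as if $X$ and $Y$ were independent, and the number $M\geq1$ does not involve the event. In learning, $X$ is the sample, $Y$ is the hypothesis and $E$ is the event of overfitting. Then $N$ comes from concentration inequalities for fixed hypotheses, while $M$ quantifies how much the algorithm reveals about its input.

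The main theorem of Esposito, Gastpar and Issa \cite[Theorem 1]{EGI20}, in which $\beta$ is called $\alpha'$, is
\begin{equation}\label{holder}
\Pm_{XY}(E)\leq NM.
\end{equation}
It was extended to Orlicz norms in \cite{EGI21} and to three nested norms by Hellstr\"om and Durisi \cite[Theorem 7]{HD}. A centered H\"older inequality, involving a different measure of dependence, is used in \cite{MMY}. The closest work is that of Liu, Fan and G\"und\"uz \cite{LFG}, who apply the data processing inequality to the indicator of $E$; see also \cite{PG}. This sharpens \eqref{holder} for $\beta=\alpha$ \cite[Eq.~(13)]{LFG} and for $\beta=1$ (\cite[Eq.~(20)]{LFG}, \cite[Theorem 2]{ZSL}). The argument for $\beta=1$ goes back to converses in channel coding and list decoding \cite{PV,SV}. We are not aware of a sharp form of \eqref{holder} for any other pair of finite orders with $\alpha>1$.

Here we find the optimal $\Gamma$ for all such pairs, together with distributions that attain it (Theorem~\ref{main}). In the two cases just mentioned it agrees with the known bounds. The proof starts with data processing on each fiber and then takes a convex hull of binary experiments, as in the joint-range method of Harremo\"es and Vajda \cite{HV}. The new step is to identify the boundary of this hull. The problem is not convex when $\beta>\alpha$, and we solve it by showing that its Lagrangian has at most one inflection point (Lemma~\ref{shapeLemma}).

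\section{Background And Definitions}
\subsection{Mixed Norms and Binary Divergences}
Logarithms are natural, $\bar x=1-x$, and $\|U\|_s=(\E|U|^s)^{1/s}$ for every $s>0$, with $\|U\|_\infty=\esssup|U|$. The quantity $\alpha^*\log M$ is the two-parameter R\'enyi mutual information studied in \cite{LLY}. It equals $D_\alpha(\Pm_{XY}\|\Pm_X\Pm_Y)$ if $\beta=\alpha$, Sibson's $I_\alpha(X;Y)$ if $\beta=1$ \cite{Verdu}, and the maximal leakage $\mathcal L(X\to Y)$ if $(\alpha,\beta)=(\infty,1)$ \cite{IWK}. Throughout we write
\begin{equation}
\theta=\beta^*/\alpha^*,\qquad\text{so that}\qquad N^{\alpha^*}=\|\Pm_X(E_Y)\|_\theta .
\end{equation}
For $\beta>1$ this reads $N^{\beta^*}=\E[\Pm_X(E_Y)^\theta]$. Note that $\theta\geq1$ exactly when $\beta\leq\alpha$.

\begin{dfn}
For $1<\alpha<\infty$, $p,q\in[0,1]$ and $1\leq M<\infty$, let
\begin{equation}
m_\alpha(p,q)=\big(p^\alpha q^{1-\alpha}+\bar p^{\,\alpha}\bar q^{\,1-\alpha}\big)^{1/\alpha},\qquad
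\Psi_\alpha(q,M)=\max\{p\in[0,1]:m_\alpha(p,q)\leq M\},
\end{equation}
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. Let also $m_\infty(p,q)=\max\{p/q,\bar p/\bar q\}$.
\end{dfn}
Thus $\alpha^*\log m_\alpha$ is the binary R\'enyi divergence and $\Psi_\alpha$ inverts it. For instance, $\Psi_2(q,M)=\min\{1,q+\sqrt{q\bar q(M^2-1)}\}$.

We use the following elementary facts. The function $m_\alpha^\alpha$ is jointly convex and lower semicontinuous on $[0,1]^2$. We have $m_\alpha\geq1$, with equality if and only if $p=q$. Hence $m_\alpha(p,\cdot)$ is nonincreasing on $[0,p]$, and $\Psi_\alpha$ is upper semicontinuous. For $0<q<1$ the function $m_\alpha(\cdot,q)$ is continuously differentiable and strictly convex, being a weighted $\ell^\alpha$ norm along a line that misses the origin. Finally,
\begin{equation}\label{psiFacts}
q\leq\Psi_\alpha(q,M)\leq q^{1/\alpha^*}M,\qquad \Psi_\alpha(q,M)=1\iff q^{1/\alpha^*}M\geq1,
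\end{equation}
and the upper bound is strict if $0<q^{1/\alpha^*}M<1$.

\subsection{Learning Theory}
A learning algorithm is a kernel $\Pm_{H|S}$ that maps a sample $S=(Z_1,\dots,Z_n)\sim\Pm^n$ to a hypothesis $H$.
\begin{dfn}
Given a loss $\ell$, let $L_\Pm(h)=\E_{Z\sim\Pm}[\ell(h,Z)]$ and $L_S(h)=\frac1n\sum_{i=1}^n\ell(h,Z_i)$. The generalization error is $|L_\Pm(H)-L_S(H)|$.
\end{dfn}
If $\ell(h,Z)-L_\Pm(h)$ is $\sigma_h^2$-sub-Gaussian, Hoeffding's inequality gives, for that fixed $h$ and every $\eta>0$,
\begin{equation}\label{hoeffding}
\Pm^n\big(|L_\Pm(h)-L_S(h)|>\eta\big)\leq2\exp\big(-n\eta^2/(2\sigma_h^2)\big).
\end{equation}

\section{Main Results}
If $N\in\{0,1\}$, the best bound is trivially $\Gamma(N,M)=N$. The remaining values are covered by the following theorem.

\begin{theorem}\label{main}
Let $1<\alpha<\infty$ and $1\leq\beta<\infty$. For $0<N<1$ and $1\leq M<\infty$ define
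\begin{equation}\label{Gamma}
\Gamma(N,M)=
\begin{cases}
\Psi_\alpha\big(N^{\alpha^*},M\big), & \beta\leq\alpha,\\[6pt]
\displaystyle\max_{N^{\beta^*}\leq\nu\leq1}\ \nu\,\Psi_\alpha\big(N^{\alpha^*}\nu^{-1/\theta},M_\nu\big), & \beta>\alpha,
\end{cases}
\qquad\text{where }M_\nu=\Big(1+\frac{M^\beta-1}{\nu}\Big)^{1/\beta}.
\end{equation}
\begin{enumerate}
\item If $\Pm_{XY}\ll\Pm_X\Pm_Y$ and the norms in \eqref{NM} equal $N$ and $M$, then $\Pm_{XY}(E)\leq\Gamma(N,M)$.
\item For every such $(N,M)$, some distribution and event with exactly these norms satisfy $\Pm_{XY}(E)=\Gamma(N,M)$.
\item If $NM<1$, then $\Gamma(N,M)<NM$.
\end{enumerate}
\end{theorem}

The parameter $\nu$ is the probability that the fiber $E_Y$ of the extremal event is nonempty. The proof needs two lemmas. The first reduces each fiber to the two numbers
\[
p(y)=\int_{E_y}\Lambda(x,y)\,d\Pm_X(x),\qquad q(y)=\Pm_X(E_y).
\]

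\begin{lemma}\label{reduction}
Let $1<\alpha\leq\infty$ and $1\leq\beta\leq\infty$. Then
\begin{equation}\label{fiberDPI}
\Pm_{XY}(E)=\E[p(Y)]\qquad\text{and}\qquad\|m_\alpha(p(Y),q(Y))\|_\beta\leq M.
\end{equation}
Conversely, let $(P,Q)$ be a random point of $[0,1]^2$ with $m_\alpha(P,Q)<\infty$ almost surely. Then there are a distribution and an event for which $(p(Y),q(Y))$ has the law of $(P,Q)$ and equality holds in \eqref{fiberDPI}.
\end{lemma}
\begin{proof}
The identity is Fubini's theorem. For almost every $y$, the function $\Lambda(\cdot,y)$ is a probability density under $\Pm_X$. Jensen's inequality on $E_y$ and on its complement gives $m_\alpha(p(y),q(y))\leq\|\Lambda(\cdot,y)\|_{L^\alpha(\Pm_X)}$.

For the converse, let $J$ be a random label that determines a density $f_J$ on $[0,1)$ and a length $q_J\in[0,1]$. Let $V$ be uniform on $[0,1)$ and independent of $J$, and let $\ominus$ denote subtraction modulo $1$. Set
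\begin{equation}\label{circle}
Y=(J,V),\qquad X\ominus V\sim f_J\ \text{ given }Y,\qquad E=\{X\ominus V<q_J\}.
\end{equation}
Then $X$ is uniform, so $\Lambda(x,(j,v))=f_j(x\ominus v)$ and $q(Y)=q_J$. Now take $J=(P,Q)$ and $q_J=Q$, and let $f_J$ equal $P/Q$ on $[0,Q)$ and $\bar P/\bar Q$ on $[Q,1)$.
\end{proof}

For $\beta>1$ the constraint on the event is linear in the variable $u=q^\theta$. The second lemma describes the Lagrangian in this variable.

\begin{lemma}\label{shapeLemma}
Let $1<\alpha,\beta<\infty$ and $\lambda>0$. For $p,u\in[0,1]$ put
\[
F(p,u)=m_\alpha(p,u^{1/\theta})^\beta,\qquad G(u)=\max_{0\leq p\leq1}\{p-\lambda F(p,u)\}.
\]
The maximizing $p$ is unique, and $G$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$. There is $u_*\in[0,1]$ such that $G'$ is strictly increasing on $(0,u_*)$ and strictly decreasing on $(u_*,1)$. If $\beta\leq\alpha$, then $u_*=0$.
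\end{lemma}
\begin{proof}
\emph{Step 1: the maximizer.} Write $q=u^{1/\theta}$. If $u\in\{0,1\}$, only $p=u$ makes $F$ finite. If $0<u<1$, then $F(\cdot,u)$ is strictly convex, with derivative $0$ at $p=q$ and $\beta u^{1-\beta}$ at $p=1$. So the maximizer is unique, lies in $(q,1]$, and equals $1$ exactly when
\[
u\geq u_1:=\min\{1,(\lambda\beta)^{1/(\beta-1)}\}.
\]
By uniqueness and the envelope theorem, $G$ is continuously differentiable on $(0,1)$, with $G'=-\lambda\,\partial_uF$ at the maximizer. It is continuous at $0$ and $1$, because it is upper semicontinuous and $G(u)\geq q-\lambda$, with equality at both endpoints. On $[u_1,1]$ we have $G(u)=1-\lambda u^{1-\beta}$, which is strictly concave.

It remains to study $0<u<u_1$. From now on $p\in(q,1)$ denotes the maximizer. It is a smooth function of $u$, since $\partial_p^2F>0$ for $q<p<1$. Define
\[
r=\frac{\bar p\,q}{p\,\bar q}\in(0,1),\qquad
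w=\frac{p^\alpha q^{1-\alpha}}{m_\alpha(p,q)^\alpha},\qquad
c=\frac{\bar w}{w}=r^{\alpha-1}\,\frac{\bar p}{p}=r^\alpha\,\frac{\bar q}{q},
\]
\[
a=1-\frac pw=\bar p\,(1-r^{\alpha-1}),\qquad b=1-\frac qw=\bar q\,(1-r^\alpha),\qquad t=\frac ab .
\]
Then $0<a<b<1$, $\bar p=w(a+c)$ and $\bar q=w(b+c)$. With $k=(\alpha-1)/(\beta-1)$ and $z=\alpha-1-\alpha t$ we have
\begin{equation}\label{ids}
\frac{1-\beta/\alpha}{\beta-1}=\theta-1=\frac{k-1}{\alpha},\qquad \alpha(\theta-t)=z+k,\qquad \alpha(1-t)=z+1 .
\end{equation}
Moreover $F=p^\beta u^{1-\beta}w^{-\beta/\alpha}$, and its partial derivatives are
\[
\partial_pF=\beta F\,\frac{w(1-r^{\alpha-1})}{p},\qquad \partial_uF=-\beta F\,\frac{w(1-r^\alpha)}{\beta^*u}.
\]
The stationarity condition $\lambda\,\partial_pF=1$ and the formula for $G'$ therefore become
\begin{gather}
\lambda\beta\,(p/u)^{\beta-1}\,w^{1-\beta/\alpha}\,(1-r^{\alpha-1})=1,\label{foc}\\
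G'(u)=\frac{p\,\phi(r)}{\beta^*u},\qquad\text{where }\ \phi(r)=\frac{1-r^\alpha}{1-r^{\alpha-1}}.\label{slope}
\end{gather}

\emph{Step 2: the sign of $G''$.} Let $\xi=-d\log r/d\log(q/\bar q)$, and let $D$ be the operator $w^{-1}\,d/d\log(q/\bar q)$, a positive multiple of $d/du$. The derivatives of $\log(p/\bar p)$ and $\log(w/\bar w)$ with respect to $\log(q/\bar q)$ are $1+\xi$ and $1+\alpha\xi$. Consequently
\begin{gather*}
D\log p=(a+c)(1+\xi),\qquad D\log u=\theta(b+c),\qquad D\log w=c(1+\alpha\xi),\\
D\log(1-r^{\alpha-1})=(\alpha-1)c\,\xi\,\frac{1-a}{a},\qquad D\log(1-r^\alpha)=\alpha c\,\xi\,\frac{1-b}{b},\qquad
D\log\phi(r)=-c\,\xi\Big(1+\frac za\Big).
\end{gather*}
Apply $D$ to the logarithm of \eqref{foc} and divide by $\beta-1$. By \eqref{ids},
\[
0=(a+c)(1+\xi)-\theta(b+c)+(\theta-1)c(1+\alpha\xi)+kc\,\xi\,\frac{1-a}{a}=a-\theta b+\xi\Big(a+\frac{kc}{a}\Big).
\]
Hence
\begin{equation}\label{xi}
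\xi=\frac{ab(\theta-t)}{a^2+kc}.
\end{equation}
Using $a-\theta b+a\xi=-kc\,\xi/a$, we obtain from \eqref{slope}
\begin{align}
D\log G'&=(a+c)(1+\xi)-\theta(b+c)-c\,\xi\Big(1+\frac za\Big)=(1-\theta)c-\frac{c\,\xi(z+k)}{a}\notag\\
&=c\,(1-\theta-R),\qquad\text{where }\ R=\frac{\alpha(\theta-t)^2}{at+kc/b}.\label{curv}
\end{align}
If $\beta\leq\alpha$, then $\theta\geq1>t$. So \eqref{curv} is negative, and the lemma holds with $u_*=0$.

\emph{Step 3: at most one change of sign.} Let $\beta>\alpha$, so that $0<k<1$ and $1/\alpha^*<\theta<1$. The number $\phi(r)$ is the slope of the chord of $x\mapsto x^{\alpha^*}$ over $[r^{\alpha-1},1]$. Thus $\alpha^*r<\phi(r)<\alpha^*$. Since $t=\bar p/(\bar q\,\phi(r))$, it follows that
\[
\frac{a+c}{b+c}=\frac{\bar p}{\bar q}<\alpha^*t<\frac pq=\frac{1-a}{1-b}.
\]
Clearing denominators and using $tb=a$ turns these two inequalities into
\begin{equation}\label{zrange}
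a-cz>0\qquad\text{and}\qquad a+z>0 .
\end{equation}
We now prove three claims.

(i) \emph{$t$ is strictly decreasing.} We have $D\log\bar p=-(1-a)(1+\xi)$ and $D\log\bar q=-(1-b)$. Therefore
\[
D\log t=-b(1-t)+\frac{\xi}{a}\,(a^2-a+ac+cz).
\]
Substituting \eqref{xi} and \eqref{ids} gives
\begin{align*}
-\frac{\alpha(a^2+kc)}{b}\,D\log t&=(z+1)(a^2+kc)-(z+k)(a^2-a+ac+cz)\\
&=(1-k)(a+z)(a-cz)+k(1+z)\big(a-cz+c(1-a)\big).
\end{align*}
The last equality is affine in $k$, so it suffices to check it at $k=0$ and $k=1$. Both summands are positive by \eqref{zrange}.

(ii) \emph{If $t\geq\theta$, then $R<1-\theta$.} Indeed, $0\leq\alpha(t-\theta)=-z-k<a$ by \eqref{zrange}, and $t-\theta\leq(1-\theta)t$ because $t<1$. Multiplying these gives $\alpha(t-\theta)^2\leq(1-\theta)at$.

(iii) \emph{Where $t<\theta$, the function $R$ is strictly increasing.} Its numerator increases strictly by (i). By \eqref{xi} we have $\xi>0$, so $r$ decreases, and so does $c/b=r^\alpha/(q(1-r^\alpha))$. Next, $D\log(1-a)=D\log p-D\log w=a+\xi(a-(\alpha-1)c)$. By \eqref{xi} and $cz<a$,
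\[
\frac{a^2+kc}{a}\,D\log(1-a)=kc+\theta ab-\frac{bc(z+k)}{\alpha^*}>kc\Big(1-\frac{b}{\alpha^*}\Big)+ab\Big(\theta-\frac1{\alpha^*}\Big)>0 .
\]
Thus $a$ decreases too, and hence the denominator of $R$ decreases.

By (i), the set where $t<\theta$ is a final segment of $(0,u_1)$, possibly empty. By (ii) and (iii), $1-\theta-R$ is positive before this segment and strictly decreasing on it. So there is $u_*\in[0,u_1]$ such that \eqref{curv} is positive on $(0,u_*)$ and negative on $(u_*,u_1)$. Together with Step 1, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The maximum in \eqref{Gamma} exists by upper semicontinuity. Put $p_0=\Pm_{XY}(E)$ and $q_0=N^{\alpha^*}$.

1) Suppose first that $\beta=1$, so that $q(Y)\leq q_0$ almost surely. The function $g(p)=m_\alpha(\max\{p,q_0\},q_0)$ is convex, and $g(p(Y))\leq m_\alpha(p(Y),q(Y))$. Jensen's inequality and \eqref{fiberDPI} give $g(p_0)\leq M$, as required.

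Now let $\beta>1$, $U=q(Y)^\theta$ and $u_0=\E[U]=N^{\beta^*}$. By \eqref{fiberDPI}, $\E[F(p(Y),U)]\leq M^\beta$. We have
\begin{equation}\label{trivial}
\Gamma(N,M)\geq\max\{q_0,u_0\}.
\end{equation}
Indeed, the maximum is $q_0$ if $\beta\leq\alpha$. Otherwise it is $u_0$, which is the value at $\nu=u_0$ in \eqref{Gamma}. If $p_0=1$, then $M^\beta\geq\E[U^{1-\beta}]\geq u_0^{1-\beta}$, so $NM\geq1$ and $\Gamma(N,M)=1$ by \eqref{psiFacts}. We may therefore assume that $\max\{q_0,u_0\}<p_0<1$.

Let $\check F(p,u)$ be the infimum of $\int F\,d\pi$ over probability measures $\pi$ on $[0,1]^2$ with mean $(p,u)$. Then $\check F(p_0,u_0)\leq M^\beta$. By weak compactness and lower semicontinuity, some $\pi$ attains the infimum at $(p_0,u_0)$. The function $\check F$ is convex, at most $F$, and finite on the open square. It therefore has a subgradient $(s_1,s_2)$ at $(p_0,u_0)$, and
\begin{equation}\label{support}
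F(p,u)\geq\check F(p_0,u_0)+s_1(p-p_0)+s_2(u-u_0)\qquad\text{on }[0,1]^2 .
\end{equation}
Both sides have the same integral under $\pi$, so equality holds $\pi$-almost everywhere.

We claim that $s_1>0$. If $\check F(p_0,u_0)$ were equal to $1$, then $p=u^{1/\theta}$ would hold $\pi$-almost everywhere. This would give $p_0\leq q_0$ if $\theta\geq1$, by Jensen's inequality, and $p_0\leq u_0$ if $\theta<1$. Both are excluded, so $\check F(p_0,u_0)>1$. Evaluating \eqref{support} at $(q_0,u_0)$, where $F=1$, now gives $s_1(p_0-q_0)>0$.

Apply Lemma~\ref{shapeLemma} with $\lambda=1/s_1$. At a point of equality in \eqref{support}, $u$ maximizes $G(u)+\lambda s_2u$ over $[0,1]$, and $p$ is the unique maximizer defining $G(u)$. The function $G(u)+\lambda s_2u$ has no maximizer in $(0,u_*)$, where it is strictly convex. It has at most one in $[u_*,1]$, where it is strictly concave. Thus $\pi$ is carried by $(0,0)$ and one other point, and by a single point if $\beta\leq\alpha$.

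Let $\nu$ be the mass of the point other than $(0,0)$. That point must be $(p_0/\nu,u_0/\nu)$, so $\nu\geq u_0$, and
\[
1-\nu+\nu\,m_\alpha\big(p_0/\nu,\ q_0\nu^{-1/\theta}\big)^\beta=\check F(p_0,u_0)\leq M^\beta .
\]
Hence $p_0\leq\nu\,\Psi_\alpha(q_0\nu^{-1/\theta},M_\nu)$, with $\nu=1$ if $\beta\leq\alpha$.

2) Take $\nu=1$ if $\beta\leq\alpha$, and a maximizing $\nu$ otherwise. Let $q_1=q_0\nu^{-1/\theta}$ and $p_1=\Psi_\alpha(q_1,M_\nu)$. In Lemma~\ref{reduction}, let $(P,Q)$ be $(p_1,q_1)$ with probability $\nu$ and $(0,0)$ otherwise. The resulting event has norm $N$ and probability $\nu p_1=\Gamma(N,M)$. If $p_1<1$, then $m_\alpha(p_1,q_1)=M_\nu$, so the density has mixed norm $M$. If $p_1=1$, then $M_\nu^{-\alpha^*}\leq q_1$. In that case, replace $f_J$ on the nonempty fibers by the uniform density on $[0,M_\nu^{-\alpha^*})$. This keeps $N$ and the probability, and makes the mixed norm exactly $M$.

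3) By \eqref{psiFacts},
\begin{equation}\label{nuHolder}
\nu\,\Psi_\alpha(q_0\nu^{-1/\theta},M_\nu)\leq\nu\,(q_0\nu^{-1/\theta})^{1/\alpha^*}M_\nu=N(M^\beta-1+\nu)^{1/\beta}.
\end{equation}
The right-hand side is less than $NM$ if $\nu<1$. If $\nu=1$ it equals $NM$, and the inequality is strict because $0<NM<1$.
\end{proof}

\begin{remark}\label{mono}
The function $\Gamma$ is nondecreasing in $N$. Indeed, lengthening the fibers of the extremal event raises $N$ continuously to $1$, keeps $M$, and does not lower the probability.
\end{remark}

\begin{remark}
The orders left out of Theorem~\ref{main} are elementary. If $\alpha=1$, then $M=1$ for every distribution. If $\alpha>1$, one of the orders is infinite and $NM\leq1$, then \eqref{holder} is attained. For $\alpha=\infty$, take $(P,Q)=(NM,N)$ in Lemma~\ref{reduction}. For $\beta=\infty$, take $(1,M^{-\alpha^*})$ with probability $NM$ and $(0,0)$ otherwise.
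\end{remark}

Up to a constant factor, the optimal bound has a simple form, governed by the larger of the two orders.

\begin{corollary}\label{explicit}
In the setting of Theorem~\ref{main}, let $\mu=\max\{\alpha,\beta\}$ and $\Delta=M^\mu-1$. Then
\begin{equation}\label{binary}
\Pm_{XY}(E)\leq\Psi_\mu\big(N^{\mu^*},M\big).
\end{equation}
If $\mu\geq2$, this implies
\begin{equation}\label{simple}
\Pm_{XY}(E)\leq N^{\mu^*}+N\,(M^\mu-1)^{1/\mu}.
\end{equation}
Moreover, $B=\min\{1,\max\{N^{\mu^*},N\Delta^{1/\mu}\}\}$ satisfies $B\leq\Gamma(N,M)\leq C_\mu B$, where $C_\mu=2$ for $\mu\geq2$ and $C_\mu=(2\mu)^{1/(\mu-1)}$ for $\mu<2$.
\end{corollary}
\begin{proof}
For $\beta\leq\alpha$, \eqref{binary} is Theorem~\ref{main}. Let $\beta>\alpha$. We show that
\begin{equation}\label{compare}
m_\beta\big(\max\{p,q^\theta\},q^\theta\big)\leq m_\alpha(p,q).
\end{equation}
This is immediate unless $0<q^\theta<p<1$. In that case, for $s\in[\alpha,\beta]$, put $q_s=q^{s^*/\alpha^*}<p$ and $w_s=p^sq_s^{1-s}/m_s(p,q_s)^s\geq q_s$. The number $m_s(p,q_s)$ is the $\ell^s$ norm of the vector $(p\,q^{-1/\alpha^*},\ \bar p\,\bar q_s^{\,-1/s^*})$. With $h_2$ the binary entropy, differentiation gives
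\[
\frac{d}{ds}\log m_s(p,q_s)=\frac{\bar w_s}{s^2}\Big(\frac{h_2(q_s)}{\bar q_s}-\frac{h_2(w_s)}{\bar w_s}\Big).
\]
This is nonpositive, because $h_2$ is concave with $h_2(1)=0$, so that $h_2(x)/\bar x$ increases. This proves \eqref{compare}. Now \eqref{binary} follows from \eqref{fiberDPI} and Jensen's inequality for the jointly convex function $m_\beta^\beta$.

Next let $q=N^{\mu^*}$, $p=\Psi_\mu(q,M)$ and $A=p/q\geq1$. Applying $x^\mu\geq1+\mu(x-1)$ at $x=\bar p/\bar q$ gives
\[
q\big(A^\mu-1-\mu(A-1)\big)\leq\Delta .
\]
For $\mu\geq2$ the bracket is at least $(A-1)^\mu$, by comparing second derivatives, and \eqref{simple} follows. For any $\mu$, either $A^{\mu-1}\leq2\mu$ or the bracket is at least $A^\mu/2$. Hence $p\leq\max\{(2\mu)^{1/(\mu-1)}q,\ N(2\Delta)^{1/\mu}\}$. Since $\Gamma$ is attained, these estimates give $\Gamma\leq C_\mu B$.

For the lower bound, $\Gamma\geq N^{\mu^*}$ by \eqref{trivial}, so assume that $N^{\mu^*}<B\leq N\Delta^{1/\mu}$. If $\beta\leq\alpha$, then $m_\alpha(B,N^{\alpha^*})^\alpha\leq(B/N)^\alpha+1\leq M^\alpha$. If $\beta>\alpha$, take $\nu=B$ in \eqref{Gamma}. The factor $\Psi_\alpha$ then equals $1$, by \eqref{psiFacts} and the identity in \eqref{nuHolder}. In both cases $\Gamma\geq B$.
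\end{proof}

The lower bound shows that no inequality of the form \eqref{shape} can gain much over $\min\{1,NM\}$ when $M$ is large. As $M\to1$ and $N\to0$, on the other hand, the ratio $NM/\Gamma(N,M)$ tends to infinity.

\begin{remark}
Inequality \eqref{binary} can be iterated, which sharpens the three-norm bound of \cite[Theorem 7]{HD}. Let $N_W$ and $M_W$ be the norms \eqref{NM} computed conditionally on a third variable $W$, and let $1\leq\tau<\infty$. Then \eqref{binary} holds with $N=\|N_W\|_{\tau^*}$, $M=\|M_W\|_\tau$ and $\mu=\max\{\alpha,\beta,\tau\}$. To see this, put $\mu_0=\max\{\alpha,\beta\}$, $Q=N_W^{\mu_0^*}$ and $P=\Psi_{\mu_0}(Q,M_W)$. Then $\mathbb P(E\,|\,W)\leq P$ and $m_{\mu_0}(P,Q)\leq M_W$. Realize $(P,Q)$ by Lemma~\ref{reduction} and apply \eqref{binary} with orders $(\mu_0,\tau)$.
\end{remark}

The two ranges of Theorem~\ref{main} behave differently near independence. For $\beta\leq\alpha$, the excess $\Gamma(N,M)-\Gamma(N,1)$ is of order $\sqrt{M-1}$ as $M\downarrow1$, since $m_\alpha(\cdot,q)$ has a quadratic minimum at $q$. For $\beta>\alpha$ the excess is at most linear, which \eqref{binary} does not detect.

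\begin{corollary}\label{linear}
Let $1<\alpha<\beta<\infty$. Let $r_*$ be the unique solution in $(0,1)$ of $1-r^\alpha=\beta^*(1-r^{\alpha-1})$. Then
\begin{equation}\label{linBound}
\Pm_{XY}(E)\leq\E\big[\Pm_X(E_Y)^\theta\big]+\lambda_*\,(M^\beta-1),\qquad\lambda_*=\frac{1}{\beta\,(1-r_*^{\alpha-1})},
\end{equation}
and no smaller constant is valid. For $\alpha=2$ the constant is $\lambda_*=\frac{\beta-1}{\beta(\beta-2)}$.
\end{corollary}
\begin{proof}
The chord slope $\phi$ increases strictly from $1$ to $\alpha^*$, and $1<\beta^*<\alpha^*$. So $r_*$ is well defined. Take $\lambda>1/\beta$ in Lemma~\ref{shapeLemma}, so that $u_1=1$. As $u\to1$, the numbers $q<p<w$ tend to $1$. By \eqref{foc} and \eqref{slope}, $G'(u)\to\phi(r_\lambda)/\beta^*$, where $1-r_\lambda^{\alpha-1}=1/(\lambda\beta)$. Also, $G(u)-u=-\lambda$ at $u=0$ and at $u=1$.

For $\lambda=\lambda_*$ the limit of $G'$ is $1$. By Lemma~\ref{shapeLemma}, $G'-1$ can then change sign only from negative to positive. Hence $G(u)-u\leq-\lambda_*$ on $[0,1]$, that is, $p\leq u+\lambda_*(F(p,u)-1)$ on $[0,1]^2$. Taking expectations gives \eqref{linBound}.

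For $1/\beta<\lambda<\lambda_*$ the limit is less than $1$, so $G(u)-u>-\lambda$ for some $u<1$. Lemma~\ref{reduction}, applied to the corresponding constant pair $(p,q)$, gives a counterexample to \eqref{linBound} with the constant $\lambda$, and so with any smaller constant.
\end{proof}

\section{Applications}
Orders $\beta>1$ are useful when some hypotheses concentrate better than others. If the variance proxies $\sigma_H^2$ are unbounded, then \eqref{hoeffding} gives no control of $\esssup\Pm_S(E_H)$, which is the input required at $\beta=1$.

\begin{corollary}\label{learning}
Let $1<\alpha,\beta<\infty$, and suppose that $\ell(h,Z)-L_\Pm(h)$ is $\sigma_h^2$-sub-Gaussian for every $h$. Suppose that $\Pm_{SH}\ll\Pm_S\Pm_H$, with mixed norm $M<\infty$. Let $E=\{|L_\Pm(H)-L_S(H)|>\eta\}$ and
\[
u_\eta=\min\big\{1,\ 2^\theta\,\E\big[\exp\big(-\theta n\eta^2/(2\sigma_H^2)\big)\big]\big\}.
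\]
Then $\mathbb P(E)\leq\Gamma(u_\eta^{1/\beta^*},M)$. Assume in addition that $\beta\geq\max\{\alpha,2\}$, and that $\mathbb P(\sigma_H^2\geq s)\leq s^{-\kappa}$ for some $\kappa>0$ and all $s>0$. Then $\mathbb P(E)\leq\delta$ as soon as
\begin{equation}\label{sample}
n\geq\frac{C}{\eta^2}\,\max\Big\{\frac2\delta,\ (M^\beta-1)^{\frac1{\beta-1}}\Big(\frac2\delta\Big)^{\beta^*}\Big\}^{1/\kappa},
\qquad C=\frac2\theta\Big(2^\theta\int_0^\infty v^\kappa e^{-v}\,dv\Big)^{1/\kappa}.
\end{equation}
\end{corollary}
\begin{proof}
By \eqref{hoeffding}, $N^{\beta^*}\leq u_\eta$. The first claim follows from Theorem~\ref{main} and Remark~\ref{mono}. For $x>0$,
\[
\E\big[e^{-x/\sigma_H^2}\big]=\int_0^\infty e^{-v}\,\mathbb P(\sigma_H^2\geq x/v)\,dv\leq x^{-\kappa}\int_0^\infty v^\kappa e^{-v}\,dv .
\]
Hence $u_\eta\leq(C/(n\eta^2))^\kappa$. Under \eqref{sample}, each of the two terms in \eqref{simple} is at most $\delta/2$.
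\end{proof}

When $M^\beta-1\leq\delta/2$, the sample size in \eqref{sample} is of order $\eta^{-2}\delta^{-1/\kappa}$. This is what the same estimate gives for a hypothesis chosen independently of the data. With the same inputs, \eqref{holder} asks for order $\eta^{-2}\delta^{-\beta^*/\kappa}$.

Table~\ref{comparison} lists the bounds of the form \eqref{shape}. The next example shows that the gain cannot be recovered by tuning the orders in \eqref{holder} or by passing to another divergence.

\begin{table}[t]
\centering
\caption{Bounds in terms of $N$ and $M$, for finite orders with $\alpha>1$}
\label{comparison}
\begin{tabular}{llll}
\toprule
 & Orders & Bound & Optimal\\
\midrule
H\"older \cite{EGI20} & all & $NM$ & No\\
R\'enyi divergence \cite{LFG} & $\beta=\alpha$ & $\Psi_\alpha(N^{\alpha^*},M)$ & Yes\\
Sibson information \cite{LFG,ZSL} & $\beta=1$ & $\Psi_\alpha(N^{\alpha^*},M)$ & Yes\\
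Theorem~\ref{main} & $1\leq\beta\leq\alpha$ & $\Psi_\alpha(N^{\alpha^*},M)$ & Yes\\
Theorem~\ref{main} & $\beta>\alpha$ & $\max_\nu\nu\,\Psi_\alpha(N^{\alpha^*}\nu^{-1/\theta},M_\nu)$ & Yes\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
Let $\epsilon\to0$. Fix a random variable $T\in(0,1]$ such that $\E[T^{-s}]$ is finite exactly for $s\leq2$. Use the construction \eqref{circle} with three types of label.
\begin{enumerate}
\item With probability $\epsilon^3$: $q_J=\epsilon$, and $f_J$ is uniform on $[0,\epsilon)$.
\item With probability $\epsilon^3$: $q_J=\epsilon^{11/2}$, and $f_J$ is uniform on $[0,T)$, where $T$ is part of the label.
\item Otherwise: $q_J=\epsilon^{11/2}$, and $f_J$ equals $\epsilon^{-3/2}$ on $[0,\epsilon^4)$ and is constant on $[\epsilon^4,1)$.
\end{enumerate}
For $(\alpha,\beta)=(2,4)$ we have $N^{4/3}=\E[q_J^{2/3}]\leq2\epsilon^{11/3}$ and $M^4\leq\epsilon+\epsilon^3\E[T^{-2}]+(1+\epsilon)^2=1+O(\epsilon)$. So \eqref{simple} gives $\Pm_{XY}(E)=O(\epsilon^3)$. This is the true order, since the first type contributes $\epsilon^3$.

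In contrast, $NM\geq\epsilon^{11/4}$ for \emph{every} $(\alpha,\beta)\in[1,\infty]^2$. If $\alpha^*\geq2$, this follows from $q_J\geq\epsilon^{11/2}$. If $\alpha^*<2$ and $\beta>2\alpha^*$, the second type makes $M$ infinite. In the remaining case the first type gives $N\geq\epsilon^{3-3/\beta+1/\alpha^*}$, and this exponent is at most $3-1/(2\alpha^*)<11/4$.

Now delete the fibers of the first type with $V<1/2$, and lengthen all fibers of the third type equally so as to restore $\Pm_X\Pm_Y(E)$. Their new length lies between $\epsilon^4/2$ and $\epsilon^4$. The new event has the same product measure and the same largest fiber as $E$, and its probability is at least $(1-2\epsilon^3)\epsilon^{5/2}/2$. Hence any valid bound that depends on $E$ only through $\Pm_X\Pm_Y(E)$ and $\esssup\Pm_X(E_Y)$ is at least of order $\epsilon^{5/2}$, even if it uses all of $\Pm_{XY}$. This covers every $f$-divergence bound relative to $\Pm_X\Pm_Y$, and the Sibson bound of Table~\ref{comparison} at every order. It does not cover bounds that average the individual fibers against weights computed from $\Lambda$, such as the first inequality in \cite[Eq.~(19)]{LFG}. Those require knowing which fibers carry the dependence.
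\end{example}

\section{Bounds for a Given Law of the Fibers}
For Sibson's information and maximal leakage, the results above show that further progress requires more information than $(N,M)$. If the whole law of $q(Y)=\Pm_X(E_Y)$ is known, Lemma~\ref{reduction} and standard Lagrange duality again give the optimum.

\begin{theorem}\label{profile}
Let $1<\alpha\leq\infty$, $1\leq\beta<\infty$ and $K_\lambda(q)=\max_{0\leq p\leq1}\{p-\lambda m_\alpha(p,q)^\beta\}$. Then
\begin{equation}\label{dual}
\Pm_{XY}(E)\leq\inf_{\lambda>0}\big\{\lambda M^\beta+\E[K_\lambda(q(Y))]\big\}.
\end{equation}
For $1<M<\infty$, the right-hand side is the supremum of $\Pm_{XY}(E)$ over all distributions and events with the given law of $q(Y)$ and with mixed norm at most $M$.
\end{theorem}
\begin{proof}
The inequality follows from \eqref{fiberDPI}. Let $Q$ have the given law. For $s\geq1$, let $v(s)$ be the supremum of $\E[g(Q)]$ over measurable $g:[0,1]\to[0,1]$ with $\E[m_\alpha(g(Q),Q)^\beta]\leq s$. By Lemma~\ref{reduction}, it suffices to bound the right-hand side of \eqref{dual} by $v(M^\beta)$.

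The maximizer defining $K_\lambda(q)$ can be chosen measurably: it is unique and continuous on $(0,1)$ if $\alpha<\infty$, and for $\alpha=\infty$ one can take the largest one. It satisfies $\lambda m_\alpha^\beta\leq1+\lambda$. Therefore $\E[K_\lambda(Q)]\leq\sup_{s\geq1}\{v(s)-\lambda s\}$. The function $v$ is nondecreasing and concave, since $m_\alpha(\cdot,q)^\beta$ is convex. So it has a supergradient $\lambda_0\geq0$ at $M^\beta>1$. For $\lambda>\lambda_0$ it follows that
\[
\lambda M^\beta+\E[K_\lambda(Q)]\leq v(M^\beta)+(\lambda-\lambda_0)M^\beta .
\]
Letting $\lambda\downarrow\lambda_0$ completes the proof.
\end{proof}

For $(\alpha,\beta)=(\infty,1)$ the maximum defining $K_\lambda(q)$ is attained at $p=q$ or at $p=1$, and the bound becomes explicit.

\begin{corollary}
If $\Pm_{XY}\ll\Pm_X\Pm_Y$, then for every $\lambda>0$
\begin{equation}
\Pm_{XY}(E)\leq\Pm_X\Pm_Y(E)+\lambda\big(e^{\mathcal L(X\to Y)}-1\big)+\E\Big[\big(1-q(Y)\big)\Big(1-\frac{\lambda}{q(Y)}\Big)_+\Big].
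\end{equation}
At $\lambda=\esssup q(Y)$ the last term vanishes, and the right-hand side is at most the maximal leakage bound of \cite[Corollary 3]{EGI20}.
\end{corollary}

\end{document}
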